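\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nfr}{n_{\mathrm{fr}}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\title{\LARGE \bf Collision Avoidance Limits the Distributional
  Input-to-State Stability of Swarms under Continuous Control}
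\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Distributional Input-to-State Stability (dISS) bounds the
  Wasserstein distance from a swarm to a target density by a decaying
  transient and a disturbance gain. A finite swarm adds a residual
  error, or \textit{floor}, which one might expect to be the
  quantization error $N^{-1/d}$. We show that collision avoidance sets
  a different floor. Consider $N$ agents that may start anywhere in a
  convex body of $\real^d$, $d\ge2$, at mutual distances at least $s$,
  with $Ns^d$ below a small constant, and a target density bounded
  above and below. Let $\ell=\min\{1,1/(Ns^{d-1})\}$ be the mean free
  path. Among controllers whose unperturbed trajectories are
  collision-free and continuous in the initial positions, the least
  worst-case floor in $W_1$ has order $\ell$. In $W_2$ it has order
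  $\ell^{1/2+1/d}$ for $d\ge3$, and order $\ell$ up to a factor
  $\sqrt{\log(2/\ell)}$ in the plane. The lower bounds hold even with
  centralized computation, agent identities, memory, and unlimited
  gains. They follow from a degree argument that links agents along
  the edges of an expander graph.
\end{abstract}

\section{Introduction}

Control laws for large swarms are commonly designed for a density and
then run on finitely many robots. The designer therefore needs to know
how many robots are required for a given accuracy and stability
guarantee. Pascual and Mart{\'\i}nez~\cite{PM} approach this question
by lifting Input-to-State Stability~\cite{Sontag} to Wasserstein
space, under the name of distributional ISS (dISS). For $N$ agents
following the semi-discrete optimal transport flow, they state an
ultimate bound of order $N^{-2/d}$ on the squared $2$-Wasserstein
error, on the premise that the flow approaches a global minimizer.
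This premise fails for some initial conditions, because the flow has
equilibria whose error does not vanish as $N$
grows~\cite[Remark~2]{MSS}. We ask whether a better controller can
restore the guarantee and, if not, what the best guarantee is.

The closest positive result is due to M\'erigot, Santambrogio, and
Sarrazin~\cite{MSS}. If the agents are at least $s$ apart, moving each
of them to the centroid of its Laguerre cell leaves a squared
$2$-Wasserstein error of order at most $1/(Ns^{d-1})$. For agents
driven by independent noises, \cite{KMP} proves local mean-square
estimates of ISS type, down to the sampling error and over
exponentially long horizons. On the negative side, \cite{ECB}
identifies limitations of continuum controllers that use only
pointwise information.

It is classical that the topology of the state space obstructs
continuous global stabilization~\cite{KR,BB} and continuous motion
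planning~\cite{Farber}, and the topology of hard-sphere configuration
spaces is studied in~\cite{BBK}. Those obstructions concern reaching a
prescribed configuration. A density objective is much weaker: a vast
set of configurations meets it, and a small fraction of the agents may
be misplaced. Borsuk--Ulam theorems for configuration
spaces~\cite{KHA} do constrain many points at once, but they require a
permutation symmetry that a controller using agent identities does not
have. We know of no earlier lower bound on the Wasserstein error,
beyond the quantization error, that follows from continuity and
collision avoidance alone.

\textit{Statement of Contributions:} We determine the order of the
least worst-case dISS floor of continuous collision-free controllers,
for dilute swarms and for targets bounded above and below on a convex
body. The result is sharp in $W_p$ for every $p\in[1,2]$ except
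$p=d/(d-1)$, where a logarithmic gap remains. The governing quantity
is $1/(Ns^{d-1})$, the mean free path of a gas of $N$ balls of
diameter $s$. In particular, the floor can vanish as $N\to\infty$ if
and only if $Ns^{d-1}\to\infty$. We extend the lower bounds to
controllers with a bounded number of discrete modes (in the $W_1$
form), and to bounded discontinuous feedback that keeps a clearance
under small sensing errors. The matching controllers store the initial
configuration, and avoid collisions under every bounded disturbance.

The mechanism is as follows. If one agent may start anywhere on a
small sphere around another, a continuous controller cannot send the
two to opposite sides of a hyperplane for all of these starting
points. We use such pairs as links along the edges of an expander. By
the scaling of Kolmogorov and Barzdin~\cite{KB,GG}, $k$ agents can be
wired in this way within a ball of radius of order $sk^{1/(d-1)}$.
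They cannot then be spread evenly over their share of the target,
which has size $(k/N)^{1/d}$. The two lengths agree at the mean free
path.

\paragraph*{Notation} We write $[m]=\{1,\dots,m\}$,
$t_+=\max\{t,0\}$, $q=d-1$, and $p_*=d/(d-1)$. The coordinate vectors
of $\real^d$ are $\ev_1,\dots,\ev_d$. For $X=(x_1,\dots,x_N)$ with
$x_i\in\real^d$, let $\mu_X=\frac1N\sum_i\delta_{x_i}$ and
$\|X\|_N^2=\frac1N\sum_i|x_i|^2$. The set of $X$ with pairwise
distinct entries is $\Conf$. The comparison classes $\mathcal{K}$ and
$\mathcal{KL}$ are the usual ones. Positive constants $c,C$ depend
only on the dimension, the domain, the target, and $p$. They may
change from line to line, and $\asymp$ denotes equality up to such
constants.

\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$ and $1\le p\le2$. The set $\Omega\subset\real^d$
is compact and convex with nonempty interior, and is scaled so that
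$\diam\Omega\le1$. The target $\rho^*$ is a probability density on
$\Omega$ that is bounded above and below by positive constants.

The Wasserstein distance $W_p(\mu,\rho)$ is the least $L^p$ norm of
$|x-y|$ over couplings of $\mu$ and $\rho$. Thus $W_1\le W_p\le W_2$
and $W_2(\mu_X,\mu_Y)\le\|X-Y\|_N$. Since $N$ balls of radius
$cN^{-1/d}$ carry at most half of the mass of $\rho^*$,
\begin{equation}\label{eq:quant}
  W_1(\mu_X,\rho^*)\ge cN^{-1/d}\quad\text{for every }X.
\end{equation}

\begin{definition}\longthmtitle{Isotopies and Keys}
  An \emph{isotopy} is a continuous family $(\Psi_t)_{t\in[0,1]}$ of
  homeomorphisms of $\real^d$ that starts at the identity. A
  \emph{key} is a function $f:\real^d\to\real$ that is the first
  coordinate of the final map $\Psi_1$ of an isotopy.\oprocend
\end{definition}

\begin{lemma}\longthmtitle{Separating Cubes}\label{le:cubes}
  Let $P_1,\dots,P_n$ be disjoint closed cubes in the interior of a
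  cube $Q$. There is an isotopy supported in $Q$ whose final map is a
  homothety on each $P_i$, and whose key sends the $P_i$ to disjoint
  intervals.
\end{lemma}
\begin{proof}
  Pick interior points $z_i\in P_i$ with distinct first coordinates.
  Follow, for a long enough time, a smooth vector field that is
  supported in $Q$ and equals $z_i-x$ on $P_i$.
\end{proof}

\begin{lemma}\longthmtitle{Space-Filling Curve}\label{le:hilbert}
  There is a curve $\Hc:[0,1]\to\Omega$ that pushes the Lebesgue
  measure to $\rho^*$ and satisfies $|\Hc(t)-\Hc(t')|\le C|t-t'|^{1/d}$.
  For every $\eta>0$, the final map $\Phi$ of some isotopy satisfies
  $|\Phi(t\ev_1)-\Hc(t)|\le\eta$ for all $t\in[0,1]$.\oprocend
\end{lemma}
This adaptation of Hilbert's curve is given in
Appendix~\ref{app:hilbert}. We also use two standard facts.

\textit{\textbf{Expanders.}} There are absolute constants $\Delta$ and
$c$ such that, for each $m\ge2$, some graph $G_m$ on $[m]$ has degree
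at most $\Delta$ and Laplacian spectral gap at least $c$;
see~\cite{HLW}. Let $\Gamma_m$ be its $q$-th Cartesian power. Two
vertices $v,w\in[m]^q$ are adjacent when they differ in exactly one
coordinate $l$ and $\{v_l,w_l\}$ is an edge of $G_m$. Cartesian powers
have the same spectral gap. Hence the set $\partial A$ of edges
leaving $A\subset[m]^q$ satisfies
\begin{equation}\label{eq:expand}
  |\partial A|\ge c|A|\quad\text{whenever }|A|\le m^q/2.
\end{equation}

\textit{\textbf{Homotopy invariance of the degree.}} Let $O$ be an
open subset of a connected oriented manifold $\mathcal M$, let
$P\in O$, and let $F_\nu:O\to\mathcal M$, $\nu\in[0,1]$, be a homotopy
that starts at the inclusion. If all solutions of $F_\nu=P$ lie in one
compact subset of $O$, then $F_1=P$ has a
solution~\cite[Sec.~VIII.4]{Dold}.

\section{Problem formulation}

Consider $N\ge2$ agents in $\real^d$ with dynamics
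\begin{equation}\label{eq:agents}
  \dot x_i=v_i+u_i,\qquad i\in[N],
\end{equation}
where $v_i$ is the control and $u_i$ is a measurable disturbance. We
use the size $\|u\|_c=\sup_t\|u(t)\|_N$, which is the finite-agent
form of the $L^2(\rho)$ bound in~\cite{PM}. The initial configuration
is only known to have \emph{spacing} $s>0$, that is, to lie in
\begin{equation*}
  \X_s=\{X\in\Omega^N \;|\; |x_i-x_j|\ge s\text{ for all }i\ne j\}.
\end{equation*}
For local statements we use
$\X_{s,r}=\{X\in\X_s\;|\;W_2(\mu_X,\rho^*)\le r\}$, so that
$\X_{s,1}=\X_s$. We assume throughout that the swarm is \emph{dilute},
meaning $Ns^d\le c_0$ for a small constant $c_0<1$ that depends only
on $d,\Omega,\rho^*$. Then $\X_s$ is nonempty. The \emph{mean free
  path} is
\begin{equation*}
  \ell=\min\Big\{1,\frac{1}{Ns^{d-1}}\Big\}\ \ge\ N^{-1/d}.
\end{equation*}

\begin{definition}\longthmtitle{Continuous Safe Controller}
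  A \emph{controller} on $\X\subset\X_s$ is any rule that assigns a
  trajectory $X(t;X_0,u)$, $t\ge0$, of~\eqref{eq:agents} to each
  $X_0\in\X$ and each bounded $u$. It is \emph{continuous} if
  $(t,X_0)\mapsto X(t;X_0,0)$ is continuous, and \emph{safe} if this
  map takes values in $\Conf$.\oprocend
\end{definition}

Nothing is assumed about the architecture. The controller may be
centralized and time-varying, have memory, use the labels of the
agents, and be tuned to $N$ and $s$. Every locally Lipschitz,
permutation-equivariant feedback on $(\real^d)^N$ with global
solutions is continuous and safe, because the sets $\{x_i=x_j\}$ are
invariant under its flow.

\begin{definition}\longthmtitle{dISS with a Floor}
  A controller on $\X$ is \emph{dISS with floor $\varepsilon$ in
    $W_p$} if there are $\beta\in\mathcal{KL}$ and
  $\gamma\in\mathcal K$ such that
  \begin{equation}\label{eq:diss}
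    W_p(\mu_{X(t)},\rho^*)\le\beta(W_2(\mu_{X_0},\rho^*),t)
    +\gamma(\|u\|_c)+\varepsilon
  \end{equation}
  for all $X_0\in\X$, all bounded $u$, and all $t\ge0$. The functions
  $\beta,\gamma$ may depend on $N$ and $s$. We let
  $\varepsilon_p(N,s)$ be the infimum of the floors of continuous safe
  controllers on $\X_s$.\oprocend
\end{definition}

\begin{problem}\label{problem}
  For the swarm~\eqref{eq:agents}:
  \begin{enumerate}
  \item Find a floor that no continuous safe controller can beat.
    (Section~\ref{sec:lower}).
  \item Construct controllers that attain it.
    (Section~\ref{sec:upper}).\oprocend
  \end{enumerate}
\end{problem}

\section{The dISS Floor of Safe Controllers}

The next result answers Problem~\ref{problem}.

\begin{theorem}\longthmtitle{Optimal Floor}\label{thm:main}
  Let $\Omega$ and $\rho^*$ be as in Section~\ref{sec:prel}, let
  $Ns^d\le c_0$, and let $1\le p\le2$. Then
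  \begin{equation*}
    \varepsilon_p(N,s)\asymp
    \begin{cases}
      \ell, & p<p_*,\\
      \ell^{1/p+1/d}, & p>p_*.
    \end{cases}
  \end{equation*}
  For $p=p_*$,
  \begin{equation*}
    c\,\ell\le\varepsilon_p(N,s)\le C\ell\,\log^{1/p}(2/\ell).
  \end{equation*}
  The upper bounds are attained with $\gamma(r)=r$ by controllers that
  avoid collisions under every bounded disturbance.
\end{theorem}

The proof reduces to a question about deformations of $\X_s$.

\begin{definition}\longthmtitle{Motion}
  A \emph{motion} of $\X\subset\Conf$ is a continuous map
  $h:[0,1]\times\X\to\Conf$ with $h_0(X)=X$. We write $h_t(X)_i$ for
  the position of agent $i$.\oprocend
\end{definition}

\begin{proof}[of Theorem~\ref{thm:main}]
  Given a continuous safe controller and $T>0$, the map
  $h_t(X)=X(tT;X,0)$ is a motion of $\X_s$. By~\eqref{eq:diss},
  $W_p(\mu_{h_1(X)},\rho^*)\le\beta(1,T)+\varepsilon$ for all $X$. We
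  apply Proposition~\ref{prop:mfp} with $B=r=1$ and let $T\to\infty$
  to obtain $\varepsilon\ge c\ell$. If $p>p_*$ then $d\ge3$, and
  Proposition~\ref{prop:cap} gives $\varepsilon\ge c\ell^{1/p+1/d}$ in
  the same way. The upper bounds are Proposition~\ref{prop:sort}.
\end{proof}

\begin{remark}[Choosing the swarm size]
  Within the dilute regime, a small floor $\varepsilon$ in $W_1$
  requires, and is achieved with, $N\asymp\varepsilon^{-1}s^{1-d}$
  agents. In $W_2$ with $d\ge3$, the number is
  $N\asymp\varepsilon^{-2d/(d+2)}s^{1-d}$. In those dimensions the
  quantization rate is out of reach even at the largest spacing
  $s\asymp N^{-1/d}$. For $d=3$, the floor in $W_2$ is then of order
  $N^{-5/18}$ rather than $N^{-1/3}$. If no spacing is guaranteed, the
  floor is bounded below independently of $N$.\oprocend
\end{remark}

\begin{remark}[Role of the hypotheses]
  Either hypothesis alone is compatible with the floor $CN^{-1/d}$.
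  The law $v_i=\Hc(i/N)-x_i$ attains it and is continuous, but is not
  safe. Choosing at $t=0$ an optimal assignment to $N$ well-placed
  distinct sites, and moving along straight lines as in~\cite{CAPT},
  attains it and is safe, but is not continuous. Like dISS itself, the
  theorem concerns the worst initial condition. It makes no claim
  about almost every one.\oprocend
\end{remark}

\section{Lower Bounds on the Floor}\label{sec:lower}

\subsection{Linked pairs}

An ordered pair $e=(i,j)$ is \emph{docked} in a configuration $Y$ of
spacing $s$ if $y_i=y_j+s\ev_d$ and all other agents are at distance
at least $3s$ from $y_j$. Distinct docked pairs share no agent. To
\emph{twist} a docked pair is to move agent $i$ to any point at
distance $s$ from $y_j$. Twisting any number of docked pairs preserves
the spacing $s$.

The next lemma forces chosen pairs to end on a common level set of a
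key. Its main feature is that the choice of pairs may depend on the
outcome of the motion.

\begin{lemma}\longthmtitle{Linking}\label{le:link}
  Let $\X\subset\X_s$, let $K\subset\real^J$ be compact and convex
  with $0\in K$, and let $E$ be a set of ordered pairs of agents. Let
  $Y:K\to\X$ and $\tau_e:K\to[0,1]$, $e\in E$, be continuous. Assume
  that the pairs with $\tau_e(\sigma)>0$ are docked in $Y(\sigma)$,
  and that twisting them always gives a configuration in $\X$.

  Then, for every key $f$, all motions $h^e$ of $\X$, and every
  continuous $\Sigma:\X\to K$, there is $X\in\X$ such that
  \begin{equation*}
    f(h^e_1(X)_i)=f(h^e_1(X)_j)
  \end{equation*}
  for each $e=(i,j)\in E$ with $\tau_e(\Sigma(X))=1$.
\end{lemma}
\begin{proof}
  After following each motion by the isotopy of $f$, we may assume
  that $f$ is the first coordinate. Extend $Y$ and $\tau_e$ to
  $\real^J$ through the nearest-point projection onto $K$. On
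  $\mathcal M=\real^J\times(S^{d-1})^E$, define
  \begin{equation*}
    \vartheta_e(\sigma,\theta)=(1-\alpha_e)\ev_d+\alpha_e\theta_e,
    \quad \alpha_e=\min\{1,4\tau_e(\sigma)\},
  \end{equation*}
  and let $O$ be the open set where no $\vartheta_e$ vanishes. For
  $(\sigma,\theta)\in O$, obtain $X(\sigma,\theta)$ from $Y(\sigma)$
  by adding $s(\vartheta_e/|\vartheta_e|-\ev_d)$ to the position of
  agent $i$, for each $e=(i,j)$. This vector is zero if $\tau_e=0$,
  and twists the pair otherwise. Thus $X:O\to\X$ is continuous.

  We test each pair at its own time. For $\nu\in[0,1]$, set
  $D_e^\nu=\theta_e$ if $\tau_e\le1/2$. If $\tau_e\ge1/2$, set
  \begin{equation*}
    D^\nu_e=\frac{h^e_t(X)_i-h^e_t(X)_j}{|h^e_t(X)_i-h^e_t(X)_j|},
    \qquad t=\nu(2\tau_e-1),
  \end{equation*}
  with $X=X(\sigma,\theta)$. The denominator is nonzero because
  motions avoid collisions. When $t=0$ the quotient equals $\theta_e$,
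  so the two definitions agree at $\tau_e=1/2$. Hence
  \begin{equation*}
    F_\nu(\sigma,\theta)=\big(\sigma-\nu\Sigma(X(\sigma,\theta)),\,
    (D_e^\nu)_{e\in E}\big)
  \end{equation*}
  is a homotopy $O\to\mathcal M$ that starts at the inclusion.

  Let $P=(0,\ev_d,\dots,\ev_d)\in O$. At a solution of $F_\nu=P$ we
  have $\sigma\in K$ and, for each $e$, either $\tau_e\ge1/2$ or
  $\theta_e=\ev_d$. These conditions define a compact subset of $O$.
  So $F_1=P$ has a solution. There $\sigma=\Sigma(X)$, and $\tau_e=1$
  implies that $h^e_1(X)_i-h^e_1(X)_j$ is a multiple of $\ev_d$. Its
  first coordinate is therefore zero.
\end{proof}

\subsection{Expander networks}\label{sec:net}

Let $d\ge3$ and $m\ge2$. We index $k=m^q$ agents by the vertices of
$\Gamma_m$ and orient its edges arbitrarily. In this subsection the
unit of length is $4s$.

Agent $v$ has its \emph{home} at $(2v,0)\in\real^q\times\real$, on the
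\emph{post} $\{2v\}\times\real$. Give a different height
$z\in[q\Delta m]$ to each pair consisting of a coordinate $l\in[q]$
and an edge of $G_m$. For each $l$, fix $l'\in[q]$ with $l'\ne l$. An
edge $e=(v,w)$ of $\Gamma_m$ determines $l$ and $z$, and its
\emph{lane} is the polygonal path
\begin{multline*}
  (2v,0)\to(2v,z)\to(2v+\ev_{l'},z)\\
  \to(2w+\ev_{l'},z)\to(2w,z)\to(2w,\tfrac14).
\end{multline*}
Lanes run along edges of the lattice $\mathbb Z^d$. A lattice point of
the lane of $e$ either lies on the post of $v$ or $w$, or has an odd
coordinate $l'$. In the second case it determines $e$: its height
gives $l$ and $\{v_l,w_l\}$, and its remaining coordinates give the
common entries of $v$ and $w$. Lattice paths without a common vertex
are at distance at least $1$. Therefore the lane of $e$ is at distance
at least $1$ from all other posts, and from the lanes of all edges
disjoint from $e$.

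Color the edges with at most $2q\Delta$ ordered colors so that
adjacent edges differ. Write $e'\prec e$ if $e'$ is adjacent to $e$
and has a smaller color. Given switches $\sigma_e\in[0,1]$, let
\begin{equation}\label{eq:progress}
  \pi_e=(2\sigma_e-1)_+\prod_{e'\prec e}(1-2\sigma_{e'})_+ ,
\end{equation}
and $\tau_e=(2\pi_e-1)_+$. Two adjacent edges never both have
$\pi>0$. Define $Y(\sigma)$ by moving agent $v$ a fraction
$\min\{1,2\pi_e\}$ along the lane of $e=(v,w)$ whenever $\pi_e>0$, and
leaving all other agents at home. Then $Y(\sigma)$ is continuous in
$\sigma$, has spacing $s$, and stays in a ball of radius $Csm$ in the
original units. Moreover, $e$ is docked whenever $\tau_e>0$.

\begin{lemma}\longthmtitle{Cohesion}\label{le:cohesion}
  Suppose that real numbers $\chi_v$ satisfy, for every edge
  $e=(v,w)$,
  \begin{equation}\label{eq:fixed}
    \sigma_e=\min\{1,|\chi_v-\chi_w|\},\qquad
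    \tau_e=1\Rightarrow\chi_v=\chi_w .
  \end{equation}
  Let $\nfr$ be the number of $v$ with $\chi_v\notin\mathbb Z$. Then
  at most $C\nfr$ edges have $\sigma_e>0$. The level sets of $\chi$ of
  size at most $k/2$ contain at most $C\nfr$ vertices in total.
\end{lemma}
\begin{proof}
  Suppose that $\sigma_e>0$ and both ends of $e$ have integer values.
  Then $\sigma_e=1$, and $\tau_e<1$ by~\eqref{eq:fixed}.
  By~\eqref{eq:progress}, some $e'\prec e$ has $\sigma_{e'}>0$. The
  color decreases each time we repeat this step. So every edge with
  $\sigma_e>0$ is within graph distance $2q\Delta$ of a vertex with a
  non-integer value. The first claim follows because the degree is
  bounded. Every edge that leaves a level set has $\sigma_e>0$, and so
  the second claim follows by summing~\eqref{eq:expand}.
\end{proof}

\subsection{The mean free path bound}

We prove a local bound that applies to several motions at once.

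\begin{proposition}\label{prop:mfp}
  Suppose that $\X_{s,r}\ne\emptyset$, and let $h^1,\dots,h^B$ be
  motions of $\X_{s,r}$. There is $X\in\X_{s,r}$ such that
  \begin{equation*}
    W_1(\mu_{h^b_1(X)},\rho^*)\ge cB^{-3}\min\{r,\ell\}
    \quad\text{for all }b\in[B].
  \end{equation*}
\end{proposition}
\begin{proof}
  \textit{Step 1: Clusters.} Let $\lambda_0=c_1\min\{r,\ell\}/B$ with
  $c_1$ small. If $N\lambda_0^d<2^q$, the claim follows
  from~\eqref{eq:quant}. Otherwise, let $m\ge2$ be the largest integer
  with $k=m^q\le N\lambda_0^d$. Then $\lambda=(k/N)^{1/d}$ lies in
  $[\lambda_0/2,\lambda_0]$, and
  \begin{equation}\label{eq:room}
    sm=\lambda\,(\lambda Ns^{q})^{1/q}\le c_1^{1/q}\lambda .
  \end{equation}
  Split the agents into $M=\lfloor N/k\rfloor\ge B$ clusters of size
  $k$ and a remainder of size less than $k$.

  Let $\xi_n=\Hc(nk/N)$ for $0\le n\le M$. At most $C$ of these points
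  lie within $2\lambda$ of any one of them. Indeed, $\Hc$ maps the
  consecutive intervals of length $\lambda^d$ to sets of diameter at
  most $C\lambda$, and a ball of radius $C\lambda$ has mass at most
  $C\lambda^d$. By convexity, the part of $\Omega$ within $\lambda$ of
  $\xi_n$ contains a ball of radius $c\lambda$. For a small constant
  $\delta$, a greedy choice from a fine grid thus gives disjoint balls
  of radius $\delta\lambda$ in $\Omega$, the $n$-th within $\lambda$
  of $\xi_n$.

  We reserve one ball for each cluster, and the last for the
  remainder, which is parked there with spacing $s$.
  By~\eqref{eq:room}, if $c_1$ is small, then every configuration used
  below fits in these balls with a margin $s$. Coupling each group
  with its interval shows that $W_2(\mu_X,\rho^*)\le C\lambda\le r$.
  Hence all these configurations lie in $\X_{s,r}$. Assign the
  clusters to the $B$ motions as evenly as possible.

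  \textit{Step 2: Cells.} Let $R=c_2\lambda$ and $\kappa=c_3/B$, with
  $c_2,c_3$ to be chosen. Take the cubes of a grid of side $R$ that
  meet $\Omega$, and shrink each about its center by the factor
  $1-\kappa$. Call the resulting closed cubes \emph{cells}. By
  Lemma~\ref{le:cubes}, some key $f$ sends them to disjoint intervals.
  Choose a continuous $\phi$ such that $\chi=\phi\circ f$ equals $n$
  on the $n$-th cell. For an agent $i$ in a cluster assigned to $b$,
  put $\chi_i(X)=\chi(h_1^b(X)_i)$.

  \textit{Step 3: A bad configuration.} We claim that there is $X$
  with the following property. For each cluster, under its assigned
  motion, at least $ck$ agents end either in one common cell or
  outside all cells. Here $c$ depends only on $d$.

  For $d\ge3$, arrange each cluster as the network of
  Section~\ref{sec:net}. Apply Lemma~\ref{le:link} to all the networks
  together, with $K$ the cube of all switches, $h^e$ the motion
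  assigned to the cluster of $e$, and
  \begin{equation*}
    \Sigma_e(X)=\min\{1,|\chi_v(X)-\chi_w(X)|\},\quad e=(v,w).
  \end{equation*}
  For the resulting $X$ and $\sigma=\Sigma(X)$,
  condition~\eqref{eq:fixed} holds in every cluster. By
  Lemma~\ref{le:cohesion}, either $ck$ agents of the cluster have
  non-integer values, or more than half share one value. Agents of the
  first kind end outside all cells, and a level set of $\chi$ meets at
  most one cell. This proves the claim.

  For $d=2$ we have $k=m$, and we use the classical planetary
  tori~\cite{Cohen}. Put agent $0$ of a cluster at the center of its
  ball, and agent $j\in[k-1]$ at offset $js\theta_j$, where
  $\theta_j\in S^1$. Run the assigned motion and then the isotopy of
  $f$. The directions from agent $0$ to agent $j$, over all $j$ and
  all clusters, give a homotopy of self-maps of $(S^1)^{M(k-1)}$ that
  starts at the identity. Its final map takes the value
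  $(\ev_2,\dots,\ev_2)$. At a preimage of this value, all agents of
  each cluster share one value of $\chi$.

  \textit{Step 4: The error.} Fix $b$. Between $M/(2B)$ and $2M/B$
  clusters are assigned to it. Let $S$ be the union of their selected
  cells with the complement of all cells. By Step~3,
  $\mu_{h_1^b(X)}(S)\ge c_4/B$, where $c_4$ depends only on $d$. The
  $\kappa R$-neighborhood of $S$ has $\rho^*$-mass at most
  \begin{equation*}
    C\kappa+CR^dM/B\le C(c_3+c_2^d)/B .
  \end{equation*}
  Choose $c_2,c_3$ so that this is at most $c_4/(2B)$. Every coupling
  then moves a mass $c_4/(2B)$ over a distance at least $\kappa R$.
  Hence $W_1\ge c\lambda/B^2$.
\end{proof}

With $B=1$, the proposition rules out a local remedy. On a Wasserstein
ball of radius $r\le\ell$ about the target, no continuous safe
controller reduces the worst-case error below $cr$.

\subsection{Larger exponents}

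For $p>p_*$, a larger error results from concentrating the damage in
one region of mass $\ell$ and diameter $\ell^{1/d}$.

\begin{proposition}\label{prop:cap}
  Let $d\ge3$. For every motion $h$ of $\X_s$ there is $X\in\X_s$ with
  $W_p(\mu_{h_1(X)},\rho^*)\ge c\,\ell^{1/p+1/d}$.\oprocend
\end{proposition}

The difficulty is that the motion may fill that region with any agents
it likes, and may change its selection with $X$. In
Appendix~\ref{app:cap} we build a family of configurations that
extracts whichever agents are selected, and links a fixed fraction of
them to one large expander.

\subsection{Discontinuous controllers}

The obstruction survives two common ways of giving up continuity. The
first is to select one of several modes at $t=0$, as in the motion
planners of~\cite{Farber}.

\begin{corollary}\longthmtitle{Finitely Many Modes}
  Suppose that $\X_{s,r}\ne\emptyset$ is covered by relatively open
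  sets $U_1,\dots,U_B$, each carrying a continuous safe controller
  that is dISS with floor $\varepsilon$ in $W_p$. Then
  $\varepsilon\ge cB^{-3}\min\{r,\ell\}$.
\end{corollary}
\begin{proof}
  Choose continuous $\phi_b:\X_{s,r}\to[0,1]$ supported in $U_b$, with
  $\max_b\phi_b=1$. Let $h^b_t(X)$ be the unperturbed state of the
  $b$-th controller at time $\phi_b(X)tT$ if $X\in U_b$, and let it be
  $X$ otherwise. These are motions. Take $X$ from
  Proposition~\ref{prop:mfp} and $b$ with $\phi_b(X)=1$,
  apply~\eqref{eq:diss}, and let $T\to\infty$.
\end{proof}

The second is discontinuous state feedback. Here we use the known
principle that small sensing errors average out its
discontinuities~\cite{LS}.

\begin{corollary}\longthmtitle{Sensing Errors}
  Let $v$ be a bounded Borel feedback on $(\real^d)^N$ and let
  $\eta,T>0$. With $t_j=jT/n$, consider the sampled trajectories
  \begin{equation*}
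    \dot X(t)=v(X(t_j)+\xi_j),\quad t\in[t_j,t_{j+1}),
  \end{equation*}
  on $[0,T]$, where $X(0)\in\X_s$ and $|\xi_j|\le\eta$. Suppose that,
  for all large $n$, they all keep a positive distance between agents
  that is independent of $n$. Then, for all large $n$, one of them has
  $W_p(\mu_{X(T)},\rho^*)\ge c\max\{\ell,\ell^{1/p+1/d}\}$.
\end{corollary}
\begin{proof}
  The average $\bar v$ of $v$ over balls of radius $\eta$ is bounded
  and Lipschitz. Take the $\xi_j$ independent and uniform in that
  ball. The sampled system is then the Euler scheme of $\bar v$,
  perturbed by a martingale with second moment $O(1/n)$. By the
  inequalities of Doob and Gr\"onwall, it converges uniformly in
  probability to the flow of $\bar v$. So each trajectory of $\bar v$
  from $\X_s$ is a uniform limit of sampled ones, and this flow is a
  motion. Apply Proposition~\ref{prop:mfp} if $p\le p_*$, and
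  Proposition~\ref{prop:cap} otherwise.
\end{proof}

\section{Controllers that Attain the Floor}\label{sec:upper}

Both controllers below compute a reference from $X_0$ and track it
with a funnel law in the style of~\cite{IRS}.

\begin{lemma}\longthmtitle{Safe Tracking}\label{le:track}
  Let $Y(t;X_0)$ be continuous, and Lipschitz in $t$, with
  $Y(0;X_0)=X_0$ and $|y_i-y_j|\ge4b>0$ for $i\ne j$. The law
  \begin{equation*}
    v_i=\dot y_i-\frac{x_i-y_i}{1-|x_i-y_i|^2/b^2}
  \end{equation*}
  is a continuous safe controller. For every bounded $u$, it keeps
  $|x_i-x_j|\ge2b$ and $\|X(t)-Y(t)\|_N\le\|u\|_c$.
\end{lemma}
\begin{proof}
  Let $\xi=X-Y$, so that $\xi(0)=0$. Since $u_i$ is bounded, $|\xi_i|$
  decreases whenever it is close to $b$. Thus solutions are global and
  $|\xi_i|<b$. Moreover,
  $\frac{d}{dt}\|\xi\|_N\le-\|\xi\|_N+\|u\|_c$ almost everywhere. This
  gives the tracking bound, and $X=Y$ when $u=0$.
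\end{proof}

\subsection{Frozen Laguerre cells}

For $p=1$, it suffices to stop updating the cells in the semi-discrete
flow of~\cite{PM}. The geometric input is due to~\cite{MSS}. For
$X\in\X_s$, let $P_i$ be the Laguerre cell that the optimal quadratic
transport from $\rho^*$ to $\mu_X$ sends to $x_i$, and let $\bar x_i$
be its centroid. The map $X\mapsto\bar X$ is continuous, and
\begin{equation}\label{eq:mss}
  \sum_i\diam P_i\le Cs^{1-d};
\end{equation}
see~\cite[Proposition~1 and eq.~(17)]{MSS}.

\begin{proposition}\label{prop:laguerre}
  For each $\alpha\in(0,1]$ there is a continuous safe controller on
  $\X_s$ that, under every bounded disturbance, keeps the agents at
  least $\alpha s/2$ apart and satisfies
  \begin{multline*}
    W_p(\mu_{X(t)},\rho^*)\le e^{-t}W_2(\mu_{X_0},\rho^*)+\|u\|_c\\
    +\alpha+C\ell^{1/p}.
  \end{multline*}
\end{proposition}
\begin{proof}
  Let $Y(t)=\bar X_0+(\alpha+(1-\alpha)e^{-t})(X_0-\bar X_0)$.
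  Monotonicity of optimal transport gives
  $\langle x_i-x_j,\bar x_i-\bar x_j\rangle\ge0$ at $X_0$, so $Y(t)$
  has spacing $\alpha s$. By Jensen's inequality,
  $\|X_0-\bar X_0\|_N\le W_2(\mu_{X_0},\rho^*)\le1$.
  By~\eqref{eq:mss}, $W_p^p(\mu_{\bar X_0},\rho^*)\le C\ell$. Now
  apply Lemma~\ref{le:track} and the triangle inequality.
\end{proof}

With $\alpha=\ell$, this attains the optimal order in $W_1$ with unit
gain and unit decay rate, whatever the value of $N$.

\subsection{Sorting along a space-filling curve}

For $p>1$, the floor $\ell^{1/p}$ is too large. We instead sort the
agents by a key and lay them along $\Hc$. Agents with nearly equal
keys cannot be told apart, so we need a key for which most level sets
hold few agents. Its construction is inspired by the maps with many
small fibers of Alpert and Guth~\cite{AG}.

\begin{proposition}\label{prop:sort}
  There is a continuous safe controller on $\X_s$ that avoids
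  collisions under every bounded disturbance, and is dISS with
  $\gamma(r)=r$ and with the upper bounds of Theorem~\ref{thm:main} as
  floors.
\end{proposition}
\begin{proof}
  If $\ell=1$, it suffices to track $Y=X_0$. Assume $\ell<1$.

  \textit{Step 1: The key.} Enclose $\Omega$ in a unit cube and
  subdivide it dyadically down to the level $J$ with
  $2^{-J}\le s<2^{1-J}$. The \emph{core} of a cube of level $j$
  consists of its points at distance at least $j2^{-J}/(4J)$ from its
  boundary. The cores of the children of a cube are disjoint and lie
  in the interior of its core. Apply Lemma~\ref{le:cubes} level by
  level, inside the current image of each core. This yields an
  isotopy, with final map $\Psi$ and key $f$, such that cores of equal
  level are sent by $f$ to disjoint compact intervals. Let $\eta>0$ be
  smaller than all the gaps between intervals of equal level.

  \textit{Step 2: Counting ties.} Fix $X\in\X_s$, and assign each
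  agent to the smallest cube whose core contains it. A cube of side
  $L$ receives at most $C(L/s)^{d-1}$ agents. At level $J$ this is a
  packing bound. At the other levels, the agents received lie within
  $s$ of the boundaries of the children, and packing applies again.

  Let $m_n$ be the fraction of agents in the \emph{bin}
  $f(x_i)\in[n\eta,(n+1)\eta)$. A bin draws agents from at most one
  cube of each level. Summing geometric series gives a constant $C_1$
  with two properties, for every $L>0$. Cubes of side at most $L$
  contribute at most $C_1\ell L^{d-1}$ to each $m_n$. Cubes of side
  greater than $L$ contribute at most $C_1\ell/L$ to $\sum_nm_n$.

  In particular, $m_n\le C_1\ell$. A bin with $m_n>2C_1\ell L^{d-1}$
  gets half of its mass from the larger cubes, so such bins have total
  mass at most $2C_1\ell/L$. With $t^d=2C_1\ell L^{d-1}$, this reads
  \begin{equation*}
    \sum_{n:\,m_n>t^d}m_n\le\min\{1,(2C_1\ell/t)^{p_*}\}.
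  \end{equation*}
  Integration against $pt^{p-1}\,dt$ over $[0,(C_1\ell)^{1/d}]$ gives
  \begin{equation}\label{eq:ties}
    \sum_nm_n^{1+p/d}\le C
    \begin{cases}
      \ell^p, & p<p_*,\\
      \ell^p\log(2/\ell), & p=p_*,\\
      \ell^{1+p/d}, & p>p_*.
    \end{cases}
  \end{equation}

  \textit{Step 3: Destinations.} Let $\phi$ be continuous and
  nondecreasing, with $\phi=0$ on $(-\infty,-1]$ and $\phi=1$ on
  $[1,\infty)$. Define the smoothed rank
  \begin{equation*}
    \rk_X(t)=\frac1N\sum_j\phi\Big(\frac{t-f(x_j)}{\eta}\Big),
  \end{equation*}
  and let $z_i=\Hc(\rk_X(f(x_i)))$. Cut $[0,1]$ into consecutive
  closed intervals $I_n$ of lengths $m_n$. The rank of an agent in bin
  $n$ lies in $I_{n-1}\cup I_n\cup I_{n+1}$. Coupling this bin with
  the image under $\Hc$ of the Lebesgue measure on $I_n$ gives
  \begin{align*}
    W_p^p(\mu_Z,\rho^*)&\le C\sum_nm_n(m_{n-1}+m_n+m_{n+1})^{p/d}\\
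                       &\le C\sum_nm_n^{1+p/d}.
  \end{align*}

  \textit{Step 4: The motion.} We move the agents in three stages.
  First, apply the isotopy that ends at $\Psi$. Second, for a small
  $\delta>0$, apply the maps
  \begin{equation*}
    y\mapsto(1-t+t\delta)y+t\,\rk_X(\langle y,\ev_1\rangle)\,\ev_1,
    \quad t\in[0,1].
  \end{equation*}
  They are injective because $\rk_X$ is nondecreasing, and they depend
  continuously on $X$. Third, apply the isotopy of
  Lemma~\ref{le:hilbert} with accuracy $\ell$. The result is a motion
  $h$. If $\delta$ is small enough, then $|h_1(X)_i-z_i|\le2\ell$ for
  all $X$ and $i$. By Step~3 and~\eqref{eq:ties},
  $W_p(\mu_{h_1(X)},\rho^*)$ obeys the claimed bounds.

  By compactness, $h$ keeps a uniform positive distance between
  agents. So does its piecewise linear interpolation on a fine enough
  time grid. Hold this reference constant for $t\ge1$ and apply
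  Lemma~\ref{le:track}. For $t\le1$ the error of the reference is
  bounded. By~\eqref{eq:quant}, it is absorbed by
  $\beta(r,t)=Are^{-t}$, with $A$ depending on $N$ and $s$.
\end{proof}

\section{Conclusions}

For dilute swarms under continuous collision-free control, the best
worst-case dISS floor is governed by the mean free path. This gives a
rule for sizing a swarm that involves the initial spacing as well as
the number of agents. Three questions are left open. The first is
whether the logarithm at $p=p_*$ is necessary, which includes the case
of $W_2$ in the plane. The second is whether the optimal floor can be
reached while keeping a clearance comparable to $s$, since our
controllers guarantee a smaller one. The third is whether memoryless
feedback can reach it.

\begin{appendices}

\section{Proof of Lemma~\ref{le:hilbert}}\label{app:hilbert}

Take a unit cube centered at an interior point of $\Omega$. The radial
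map $\Lambda$ that sends it onto $\Omega$ is a bi-Lipschitz
homeomorphism of $\real^d$, and linear interpolation joins it to the
identity by an isotopy. The pullback of $\rho^*$ by $\Lambda$ has a
density $\varrho$ that is bounded above and below.

Hilbert's curve $\Hc_0$ maps $[0,1]$ onto the cube, preserves the
Lebesgue measure, is H\"older continuous with exponent $1/d$, and is a
uniform limit of simple polygonal arcs~\cite{Butz,Sagan}. Let $\psi$
be the inverse of $t\mapsto\int_0^t\varrho\circ\Hc_0$, which is a
bi-Lipschitz homeomorphism of $[0,1]$. Then
$\Hc=\Lambda\circ\Hc_0\circ\psi$ has the first two properties.

Rounding corners, we approximate $\Hc_0$ uniformly by a smooth
embedded arc. Any two smooth embeddings of $[0,1]$ in $\real^d$,
$d\ge2$, differ by an isotopy of $\real^d$~\cite[Ch.~8]{Hirsch}. So
this arc is $t\mapsto\Phi_0(t\ev_1)$ for the final map $\Phi_0$ of an
isotopy. Extend $\psi$ to $\real$ by the identity, and take
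$\Phi=\Lambda\circ\Phi_0\circ(\psi\times\mathrm{Id})$.

\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}

If $\ell=1$, Proposition~\ref{prop:mfp} applies. Assume $\ell<1$, so
that $N\ell=s^{-q}$. Let $m=\lfloor c_5/s\rfloor$ and $k=m^q$. The
construction below fits in a ball of radius $Csm$, and we fix $c_5<1$
so that such a ball fits in $\Omega$. If $c_0$ is small, then
$m\ge2$, $k\asymp N\ell$, and $k<N\le mk/4$.

\textit{Step 1: A store with adjustable gaps.} We again use $4s$ as
the unit of length. Arrange $k$ agents, the \emph{anchors}, as the
network of Section~\ref{sec:net}. The remaining agents, labeled
$i\in[N-k]$, are stored below it.

List $[m]^q$ as $v^1,\dots,v^k$ so that consecutive entries are
neighbors in $\mathbb Z^q$. Let $\zeta:[1,k]\to\real^q$ be the
piecewise linear path with $\zeta(n)=2v^n$. Consecutive segments are
collinear or orthogonal, and the others are at distance at least $2$.
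Thus
\begin{equation}\label{eq:snake}
  |\zeta(a)-\zeta(a')|\ge\sqrt2\,\min\{1,|a-a'|\}.
\end{equation}
Besides the edge switches $\sigma_e\in[0,1]$, give each stored agent a
switch $\sigma_i\in[0,1]$. Let $K$ be the convex set on which
$\sum_i\sigma_i\le k/20$. Put $w_i=\min\{1,2\sigma_i\}$ and
\begin{equation*}
  a_i=1+\lfloor i/m\rfloor+\tfrac54\Big(w_i+2\sum_{j<i}w_j\Big).
\end{equation*}
On $K$ we have $1\le a_i\le1+k/2\le k-1$. The resting position of
agent $i$ is
\begin{equation*}
  \big(\zeta(a_i),\,-1-(i\bmod m)\big).
\end{equation*}
Two agents at equal depth have $|a_i-a_j|\ge1$, so resting positions
are at least $1$ apart. If $w_i=1$, then $|a_i-a_j|\ge5/4$ for all
$j\ne i$, and $|a_i-a_j|\ge5/2$ when also $w_j=1$.

\textit{Step 2: Docking with the anchors.} Let
$\omega:\real\to[0,1]$ be continuous, equal to $1$ on
$[-\frac14,\frac14]$, and zero outside $[-\frac13,\frac13]$. For each
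pair $e=(v^n,i)$, define
\begin{equation*}
  \pi_e=(2\sigma_i-1)_+\,\omega(a_i-n)\prod_{e'}(1-2\sigma_{e'})_+ ,
\end{equation*}
where $e'$ runs over the edges of $\Gamma_m$ at $v^n$. Let
$\tau_e=(2\pi_e-1)_+$. For each $i$, at most one $n$ gives $\pi_e>0$.
In that case, agent $i$ completes a fraction $\min\{1,2\pi_e\}$ of the
following route. In the first half, it slides at constant depth along
$\zeta$, from parameter $a_i$ to $n$. In the second half, it rises to
$(2v^n,-\frac14)$. Together with the network, this defines a
continuous family $Y(\sigma)$, $\sigma\in K$.

A moving stored agent has $w_i=1$, and its parameter changes by at
most $1/3$. That parameter therefore stays at least $11/12$ away from
the parameter of every other stored agent. By~\eqref{eq:snake}, their
distance exceeds $1$. A resting or sliding agent is at depth at least
$1$ below all anchors. When agent $i$ rises toward $v^n$, every edge
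at $v^n$ has $\sigma_{e'}<1/2$. So $v^n$ is at home, and all other
anchors are at distance at least $1$ from its post. It follows that
$Y(\sigma)$ has spacing $s$, and that every pair of either kind with
$\tau_e>0$ is docked. We now return to the original units.

\textit{Step 3: The region.} Take a ball in $\Omega$ that touches
$\partial\Omega$. Choose Euclidean coordinates $x=(x^1,x')$ in which
the contact point is $0$ and $\Omega\subset\{x^1\le0\}$. The function
$f(x)=x^1-|x'|$ is $2$-Lipschitz. It is a key, through the isotopy
$(x^1-t|x'|,x')$. The set $\{f\ge-t,\ x^1\le0\}$ is a cone whose
volume is proportional to $t^d$. For $t\le1$, it shares a ball of
radius $ct$ with the inscribed ball. Hence, for $0\le t'\le t\le1$,
\begin{gather*}
  \rho^*\{f\ge-t\}\asymp t^d,\\
  \rho^*\{-t\le f\le-t'\}\le C(t^d-(t')^d).
\end{gather*}

Let $R=c_6\ell^{1/d}\le1/2$ and $0<\kappa\le1/4$. Let $\chi$ be $0$
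where $f\le-(1+\kappa)R$, be $1$ where $f\ge-R$, and be affine in $f$
in between. Write $\chi_j(X)=\chi(h_1(X)_j)$ for every agent $j$. Let
$n_1$ and $\nfr$ count the agents with $\chi_j=1$ and with
$0<\chi_j<1$, respectively.

Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
  W_p^p(\mu_{h_1(X)},\rho^*)\le\kappa^{p+1}R^{d+p}
  \quad\text{for all }X\in\X_s .
\end{equation}
An optimal coupling then moves a mass of at most $\kappa R^d$ farther
than $\kappa R$. On the remaining mass, $f$ changes by at most
$2\kappa R$. Therefore, for every $X$,
\begin{equation}\label{eq:counts}
  \begin{gathered}
    n_1+\nfr\le CNR^d,\qquad \nfr\le C\kappa NR^d,\\
    n_1\ge(c-\kappa)NR^d .
  \end{gathered}
\end{equation}
Fix $c_6$ so that the first bound is at most $k/20$.

\textit{Step 4: The contradiction.} Define $\Sigma_i(X)=\chi_i(X)$ for
stored agents, and $\Sigma_e(X)=|\chi_v(X)-\chi_w(X)|$ for edges
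$e=(v,w)$ of $\Gamma_m$. By the choice of $c_6$, $\Sigma$ maps $\X_s$
into $K$. Let $X$ be given by Lemma~\ref{le:link}, with $h^e=h$ for
all pairs, and let $\sigma=\Sigma(X)$.

Call an anchor \emph{marked} if its value is $1$, or if it lies on an
edge with $\sigma_e>0$. At most $k/20$ anchors have the value $1$. So
Lemma~\ref{le:cohesion} shows that at most $C\nfr$ anchors are marked.

Call a stored agent $i$ \emph{aligned} if $\chi_i=1$ and
$|a_i-n|\le1/4$ for an integer $n$. Its anchor $v^n$ is then marked.
Indeed, if all edges at $v^n$ have $\sigma_e=0$, then
$\tau_{(v^n,i)}=1$, and hence $\chi_{v^n}=\chi_i=1$. Different aligned
agents have different anchors, because their parameters differ by at
least $5/2$. So at most $C\nfr$ agents are aligned.

List the stored agents with $\chi_i>0$ in the order of their labels,
and split the list into consecutive pairs, with at most one agent left
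over. If both members $i<j$ of a pair have the value $1$, then
$a_j-a_i\in\frac52+\mathbb Z$, and one of them is aligned. Each pair
therefore contains an aligned agent or an agent counted by $\nfr$.
Adding the anchors, we obtain
\begin{equation*}
  n_1\le C\nfr+1 .
\end{equation*}
By~\eqref{eq:counts}, $(c-C\kappa)NR^d\le1$. Fix $\kappa$ so that
$C\kappa\le c/2$. Since $NR^d=c_6^ds^{-q}$ and $s^d\le c_0$, this is
impossible when $c_0$ is small. Thus~\eqref{eq:contra} fails, and some
$X\in\X_s$ has $W_p^p(\mu_{h_1(X)},\rho^*)\ge c\,\ell^{1+p/d}$.

\end{appendices}

\end{document}
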